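\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}

\title{Lattice Points in High-Dimensional Ellipsoids:\\
Optimal Remainder and Codebook Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We count integer points in ellipsoids whose dimension $k$ and shape are both allowed to vary.
If $k\geq5$ and the shortest semiaxis $r$ satisfies $r^2\geq 2k\ln k$, the count equals the volume up to a relative error $Ck/r^2$, for every orientation and center. The constant $C$ is absolute and the order of the error is optimal.
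For the centered diagonal ellipsoids that arise in signal compression, we find a necessary and sufficient condition for the count to be asymptotic to the volume as $k\to\infty$.
For every diagonal ellipsoid that contains an integer point, we determine the logarithm of the count to within $\ln(8k)$.
The proofs use theta series and a dimension-explicit form of an inequality of Bentkus and G\"otze.
\end{abstract}

\section{Introduction}

When the coordinates of a signal are stored at different resolutions, the worst-case cost of storage is decided by a lattice point count. Suppose that signals of length $k$ and energy at most $R^2$ are recorded with precisions $\eps_1,\dots,\eps_k$. The number $\tau$ of possible records is then the number of integer points in an ellipsoid with semiaxes $R/\eps_i$. We write $V$ for the volume of this ellipsoid and $r$ for its shortest semiaxis.

Iosevich, Vagharshakyan and Wyman \cite{IVW1} asked how $\tau$ depends on the dimension. For balanced precisions, and for $k$ at most of order $R^{1+1/k}$, they gave the bound
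\begin{equation}\label{old-entropy}
\frac{\ln\tau}{k}\leq\ln R-\ln\eps_{\mathrm{geom}}-\frac12\ln k+O(1),
\end{equation}
where $\eps_{\mathrm{geom}}$ is the geometric mean of the precisions. This amounts to $\tau\leq e^{O(k)}V$. The revised version \cite{IVW2} of their paper determines $\ln\tau$ to within $O(k)$ for all precisions, and proves that
\begin{equation}\label{old-remainder}
\left|\frac{\tau}{V}-1\right|\leq Ck^2r^{-\frac{2k}{k+1}}
\qquad(k\geq2,\ r\geq64k).
\end{equation}
In particular, $\tau$ is asymptotic to $V$ when $r/k\to\infty$.

Our main theorem implies that
\begin{equation}\label{new-remainder}
\left|\frac{\tau}{V}-1\right|\leq\frac{Ck}{r^2}
\qquad(k\geq5,\ r^2\geq2k\ln k),
\end{equation}
with an absolute constant $C$. The ellipsoid need not be diagonal or centered. The order $k/r^2$ cannot be improved, the estimate is false for $k=4$, and the range of $r$ is optimal up to a constant factor.

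In the compression problem we can say exactly when the volume is the right answer. As $k\to\infty$, with arbitrary precisions,
\[
\frac{\tau}{V}\to1
\quad\text{if and only if}\quad
\sum_{i=1}^k\exp\left(-\frac{2\pi^2R^2}{k\eps_i^2}\right)\to0.
\]
When this condition fails, the volume has to be replaced by $e^H$, where $H$ is the infimum of an explicit convex function of one variable. We show that
\[
H-\ln(8k)\leq\ln\tau\leq H
\]
for all $k$, $R$ and $\eps_i$. The uncertainty $O(k)$ in the logarithmic codebook size thus drops to $\ln(8k)$, and the term $O(1)$ in \eqref{old-entropy} is identified.

The proofs in \cite{IVW1,IVW2} follow Landau and expand a smoothed count in Bessel functions. We instead give the lattice points Gaussian weights and study the one-dimensional Fourier transform of the values of the quadratic form. The Gaussian is matched to the radius, so that the count is compared with a main term of size $k^{-1/2}$, which is not exponentially small. Constants exponential in $k$ do occur, but only at frequencies where a stronger exponential decay absorbs them.

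\subsection*{Organization}

Section \ref{sec:compression} contains the statements and compares them with earlier work. Section \ref{sec:poisson} collects consequences of Poisson summation, and Section \ref{sec:entropy} proves the entropy estimate. The smoothing inequality of Section \ref{sec:selberg} is used in Section \ref{sec:saddle} to obtain the criterion above, and in Sections \ref{sec:BG} and \ref{sec:gotze} we prove the main theorem.

\section{Compression}\label{sec:compression}

Throughout, $C$ and $c$ are positive absolute constants that may change from line to line. The constants in $O(\cdot)$ are absolute as well.

\subsection{The codebook}

A signal $f:\{1,\dots,k\}\to\R$ with $\sum_i f(i)^2\leq R^2$ is encoded by rounding each $f(i)/\eps_i$ toward zero. The resulting vector $u\in\Z^k$ satisfies $\sum_i\eps_i^2u_i^2\leq R^2$. Conversely, each such $u$ is the code of the signal $f(i)=\eps_iu_i$. The codebook is therefore exactly the set of integer solutions of this inequality.

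\subsection{The number theory problem}

Let $M$ be a real symmetric positive-definite $k\times k$ matrix, and put
\[
Q(u)=u^TMu,\qquad\bar Q(m)=m^TM^{-1}m,\qquad D=\det M.
\]
For $a\in\R^k$ and $R>0$ let
\[
\tau=\sharp\{u\in\Z^k:Q(u-a)\leq R^2\},
\qquad
V=\frac{\pi^{k/2}R^k}{\sqrt D\,\Gamma(\frac k2+1)}.
\]
The ellipsoid is \emph{diagonal} if $M=\operatorname{diag}(\eps_1^2,\dots,\eps_k^2)$, and \emph{centered} if $a=0$. Codebooks correspond to centered diagonal ellipsoids. We use the three series
\[
Z(s)=\sum_{u\in\Z^k}e^{-\pi sQ(u-a)},\quad
\Theta(v)=\sum_{m\in\Z^k}e^{-\pi v\bar Q(m)},\quad
\theta(b)=\sum_{n\in\Z}e^{-\pi bn^2}.
\]

\begin{definition}[Mesh]
Put $K=e^{k/100}$. The mesh of $Q$ is the unique $h>0$ such that $\Theta(h)=K$.
\end{definition}

The mesh exists because $\Theta$ is continuous and decreases strictly from $\infty$ to $1$. It does not change under unimodular substitutions. The number $\sqrt h$ is the smoothing parameter of Micciancio and Regev \cite{MR} with tolerance $K-1$. This tolerance is exponentially large in $k$, which keeps $h$ bounded when $M$ is the identity.

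\begin{theorem}\label{thm:main}
Let $k\geq5$, let $M$ and $a$ be arbitrary, and assume $R^2\geq kh$. Then
\begin{equation}\label{mainbound}
\left|\frac\tau V-1\right|\leq C\left(\frac{kh}{R^2}+E\right),
\qquad
E=\sum_{m\in\Z^k\setminus\{0\}}e^{-2\pi^2R^2\bar Q(m)/k}.
\end{equation}
\end{theorem}

\begin{corollary}[Shortest semiaxis]\label{cor:axis}
Let $k\geq5$, let $M$ and $a$ be arbitrary, and let $r$ be the shortest semiaxis of the ellipsoid. If $r^2\geq k\max\left(2,\frac{\ln k}{2\pi^2}\right)$, then
\[
\left|\frac\tau V-1\right|\leq C\left(\frac k{r^2}+ke^{-2\pi^2r^2/k}\right).
\]
In particular, \eqref{new-remainder} holds.
\end{corollary}

Neither term in \eqref{mainbound} can be dropped; see the remarks that close Section \ref{sec:gotze}.

\subsection{The logarithmic codebook size}

For smaller radii the relevant quantity is
\begin{equation}\label{H}
H=\inf_{s>0}\left(\pi sR^2+\ln Z(s)\right).
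\end{equation}
For a codebook, $\ln Z(s)=\sum_i\ln\theta(s\eps_i^2)$.

\begin{theorem}\label{thm:entropy}
For every diagonal ellipsoid with $\tau\geq1$, of any dimension $k\geq1$ and with any center,
\[
H-\ln(8k)\leq\ln\tau\leq H.
\]
The constant $8$ cannot be replaced by a number smaller than $2e$.
\end{theorem}

If half of the coordinates are finely quantized, the gap between $H$ and $\ln\tau$ can be evaluated. Let $\eps_{\mathrm{med}}$ be the $\lceil k/2\rceil$-th smallest of the $\eps_i$.

\begin{theorem}\label{thm:saddle}
There is an absolute constant $c_0>0$ with the following property. Consider a centered diagonal ellipsoid with $\delta:=k\eps_{\mathrm{med}}^2/R^2\leq c_0$. Let $s$ be the minimizer in \eqref{H}, and let $\sigma^2=s^2(\ln Z)''(s)$. Then
\[
\tau=\frac{e^H}{\sqrt{2\pi}\,\sigma}\left(1+O\left(\frac1k+\delta\right)\right).
\]
\end{theorem}

\begin{corollary}[Threshold for the volume approximation]\label{cor:threshold}
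Consider a sequence of centered diagonal ellipsoids with $k\to\infty$, and put
\[
G=\ln(1+E)=\sum_{i=1}^k\ln\theta\left(\frac{2\pi R^2}{k\eps_i^2}\right).
\]
\begin{enumerate}
\item[(i)] If $G=o(k)$, then $\ln(\tau/V)=(1+o(1))G+o(1)$.
\item[(ii)] If $\liminf G/k>0$, then $\liminf k^{-1}\ln(\tau/V)>0$.
\item[(iii)] We have $\tau/V\to1$ if and only if $\sum_ie^{-2\pi^2R^2/(k\eps_i^2)}\to0$.
\end{enumerate}
\end{corollary}

\subsection{Relation to earlier lattice point and entropy bounds}

For a fixed form, Landau \cite{L} obtained the relative error $O(R^{-2k/(k+1)})$. The optimal rate $O(R^{-2})$ for general forms is due to Bentkus and G\"otze \cite{BG1,BG2} when $k\geq9$, and to G\"otze \cite{G} when $k\geq5$. See \cite{BG2} for the earlier results of Walfisz, Landau and Jarn\'ik on rational and diagonal forms. The bound in \cite{BG2} contains an unspecified function of $k$ and the $k$-th power of the condition number of $M$. What is new in Theorem \ref{thm:main} is that the optimal rate holds with the optimal dependence on $k$, and that the shape enters only through $h$ and $E$. The closest earlier uniform estimate is \eqref{old-remainder}, which we improve for all $k\geq5$. We do not improve it for $k\leq4$.

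The idea of bounding the product of two values of an exponential sum, and of integrating this bound over level sets, comes from \cite{BG1,BG2}. Theta series were used for the remainder problem in \cite{G}. In dimensions $5\leq k\leq8$ we use G\"otze's theorem itself and add only the uniformity in $M$. Related comparisons of $\tau$ with $V$ in high dimension concern averages over the center \cite{DDRT}, random lattices \cite{ORW}, or randomly translated balls \cite{J}.

The bound $\ln\tau\leq H$ is classical. For balls with $R^2$ proportional to $k$, Mazo and Odlyzko \cite{MO} showed that it loses at most a constant multiple of $\sqrt k$. For balls with $R\geq1$ and any center, Dai, Gujjar and Stephens-Davidowitz \cite{DGS} bound the loss by $C\min\{\sqrt k,\,R\ln(2+k/R^2)\}$, and leave open whether this order is best possible. Theorem \ref{thm:entropy} shows that it is not. Polynomial bounds on the loss in exponential tilting appear for $0$--$1$ knapsack problems in \cite{CMMZ}. Our proof resamples one coordinate at a time, as in the Efron--Stein inequality; compare the local tail bounds of Devroye and Lugosi \cite{DL}.

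Theorem \ref{thm:saddle} is a formula of Bahadur--Rao type \cite{BR}. For centered balls of small radius, Niksi\'nski and Wr\'obel \cite{NW} carried out a saddle point analysis suggested in \cite{MO}. Asymptotics for centered balls, uniform in dimension and radius, are announced in \cite{HNW}. We therefore claim novelty for Theorem \ref{thm:saddle} and Corollary \ref{cor:threshold} only in that they allow arbitrary real precisions.

\section{Poisson summation}\label{sec:poisson}

For $\operatorname{Re}z>0$ and $a,\xi\in\R^k$, the Poisson summation formula reads
\begin{equation}\label{poisson}
\sum_{u\in\Z^k}e^{-\pi zQ(u-a)+2\pi\ii\xi\cdot(u-a)}
=\frac{z^{-k/2}}{\sqrt D}\sum_{m\in\Z^k}e^{-\pi\bar Q(m-\xi)/z-2\pi\ii m\cdot a}.
\end{equation}
Dividing $M$ and $R^2$ by $h$ leaves $\tau$, $V$, $E$ and $h/R^2$ unchanged and makes the mesh equal to $1$. For a real variable $t$ we always write
\[
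w=1+t^2.
\]

\begin{lemma}\label{lem:theta}
Assume $h=1$. Then $\bar Q(m)\geq K^{-2}$ for every nonzero $m\in\Z^k$. Moreover, for all $s>0$, $t\in\R$ and $a,\xi\in\R^k$,
\begin{multline}\label{thetabound}
\sqrt D\,s^{k/2}\left|\sum_{u\in\Z^k}e^{-\pi s(1-\ii t)Q(u-a)+2\pi\ii\xi\cdot(u-a)}\right|\\
\leq K\max\left(w^{-1/2},\,sw^{1/2}\right)^{k/2}.
\end{multline}
\end{lemma}

\begin{proof}
The one-dimensional case of \eqref{poisson} is $\theta(z)=z^{-1/2}\theta(1/z)$, so $\theta(b)\geq b^{-1/2}$ for $b>0$. Keeping only the multiples of $m$ in $\Theta(1)$ gives $K\geq\theta(\bar Q(m))\geq\bar Q(m)^{-1/2}$.

Next take $a=0$ and $z=1/v>0$ in \eqref{poisson}. The left side is largest at $\xi=0$, where it increases with $v$. Hence $v^{k/2}\Theta(v)$ is increasing, and
\[
\sum_me^{-\pi v\bar Q(m-\xi)}\leq\Theta(v)\leq K\max(1,v^{-k/2}).
\]
Now \eqref{thetabound} follows from \eqref{poisson} with $z=s(1-\ii t)$, for which $|z|=sw^{1/2}$ and $\operatorname{Re}(1/z)=1/(sw)$.
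\end{proof}

We also need some facts in dimension one. Put $\omega(b)=-b\theta'(b)/\theta(b)>0$. Differentiating the functional equation gives $\omega(b)+\omega(1/b)=1/2$. From this, and from comparison of $\theta$ with an integral,
\begin{equation}\label{onedim}
0<\omega(b)<\tfrac12,\qquad\theta(b)\leq1+b^{-1/2}\qquad(b>0).
\end{equation}
Directly from the series,
\begin{equation}\label{onedim-large}
e^{-\pi b}\leq\ln\theta(b)\leq3e^{-\pi b},\qquad\omega(b)\leq Cbe^{-\pi b}\qquad(b\geq1).
\end{equation}

\begin{proof}[Deduction of Corollary \ref{cor:axis} from Theorem \ref{thm:main}]
The largest eigenvalue of $M$ is $R^2/r^2$. Thus $\bar Q(m)\geq r^2|m|^2/R^2$ and $\Theta(v)\leq\theta(vr^2/R^2)^k$. Since $\ln\theta(2)\leq3e^{-2\pi}<1/100$, we get $h\leq2R^2/r^2\leq R^2/k$. So Theorem \ref{thm:main} applies, and $kh/R^2\leq2k/r^2$. By hypothesis $ke^{-2\pi^2r^2/k}\leq1$, hence
\[
E\leq\exp\left(3ke^{-2\pi^2r^2/k}\right)-1\leq Cke^{-2\pi^2r^2/k}.
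\]
If $r^2\geq2k\ln k$, then $ke^{-2\pi^2r^2/k}\leq e^{-r^2/k}\leq k/r^2$, which gives \eqref{new-remainder}.
\end{proof}

\section{An entropy estimate}\label{sec:entropy}

In this section the ellipsoid is diagonal. For $s>0$ let $X$ be the random point of $\Z^k$ with
\[
\PP(X=u)=\frac{e^{-W(u)}}{Z(s)},\qquad W(u)=\pi sQ(u-a).
\]
Its coordinates are independent. Put $x=\pi sR^2$, and let $\psi(v)=e^v$ for $v\leq0$ and $\psi(v)=0$ for $v>0$. Then
\begin{equation}\label{tilt}
\EE\,\psi(W(X)-x)=\frac{\tau}{e^xZ(s)}.
\end{equation}

\begin{lemma}\label{lem:tail}
Let $d_i$ be the distance from $a_i$ to $\Z$, and put
\[
Y_i=\pi s\eps_i^2\left((X_i-a_i)^2-d_i^2\right)\geq0.
\]
Then $\PP(Y_i>v)\leq2e^{-v}$ for all $v\geq0$.
\end{lemma}

\begin{proof}
Write $b=s\eps_i^2$ and $d=d_i$. The values $n$ of $X_i$ for which $Y_i>v$ form two half-lines. On each of them $|n-a_i|$ runs through $\Delta,\Delta+1,\dots$, where $\pi b(\Delta^2-d^2)>v$. Since $(\Delta+j)^2-(d+j)^2\geq\Delta^2-d^2$ for $j\geq0$,
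\[
\sum_{j\geq0}e^{-\pi b(\Delta+j)^2}
\leq e^{-v}\sum_{j\geq0}e^{-\pi b(d+j)^2}
\leq e^{-v}\sum_{n\in\Z}e^{-\pi b(n-a_i)^2}.
\]
So each half-line has probability at most $e^{-v}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:entropy}]
The upper bound follows from \eqref{tilt} and $\psi\leq1$.

For the lower bound consider $p(s)=\PP(W(X)\leq x)$, the probability that $X$ lies in the ellipsoid. It is continuous in $s$. As $s\to0$ we have $p(s)\leq\tau/Z(s)\to0$. As $s\to\infty$ the law of $X$ concentrates on the integer points that minimize $Q(u-a)$. These lie in the ellipsoid because $\tau\geq1$, so $p(s)\to1$. Fix $s$ with $p(s)=1/2$.

Let $X'$ be an independent copy of $X$, and let $Y_j'$ be the corresponding variables from Lemma \ref{lem:tail}. Put
\[
W_j=W(X_1',\dots,X_j',X_{j+1},\dots,X_k),\qquad0\leq j\leq k.
\]
Each $W_j$ has the law of $W(X)$. Also $W_j\leq W_{j-1}+Y_j'$, and $Y_j'$ is independent of $W_{j-1}$. The event $W_0\leq x<W_k$ has probability $1/4$, and on it there is a $j$ with $W_{j-1}\leq x<W_j$. By Lemma \ref{lem:tail} and \eqref{tilt},
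\begin{align*}
\frac14&\leq\sum_{j=1}^k\PP\left(W_{j-1}\leq x,\ Y_j'>x-W_{j-1}\right)\\
&\leq2k\,\EE\,\psi(W(X)-x)\leq2k\tau e^{-H}.
\end{align*}

For the last assertion take $k\geq2$, $\eps_i=1$, $a=0$ and $R^2=1-1/k$, so that $\tau=1$. Let $q=e^{-\pi s}$ and $\gamma=R^2/k$. The weighted inequality of the means gives $\theta(s)\geq1+2q\geq(1-\gamma)^{\gamma-1}(2q/\gamma)^\gamma$. Therefore
\[
e^H\geq\left(\frac{2k}{R^2}\right)^{R^2}\left(1-\frac{R^2}k\right)^{R^2-k}=(2e+o(1))k
\]
as $k\to\infty$.
\end{proof}

\section{Selberg's majorant and minorant}\label{sec:selberg}

For a finite measure $\mu$ on $\R$ we write $\hat\mu(t)=\int e^{\ii tv}\,d\mu(v)$, and similarly for integrable functions. We use the following construction; see Vaaler \cite{V}.

\begin{theorem}[Selberg]
For every compact interval $I$ and every $T>0$ there are continuous integrable functions $S^-\leq\mathbf 1_I\leq S^+$ whose Fourier transforms vanish outside $[-T,T]$ and which satisfy $\int|S^\pm-\mathbf 1_I|=2\pi/T$.
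\end{theorem}

It yields a smoothing inequality of Esseen's type for the weight $\psi$.

\begin{lemma}\label{lem:smoothing}
Let $\mu$ be a finite positive measure on $\R$, and let $g$ be a real integrable function with $|g|\leq A$. For all $x\in\R$ and $T\geq1$,
\begin{multline*}
\left|\int\psi(v-x)\,d\mu(v)-\int\psi(v-x)g(v)\,dv\right|\\
\leq\frac{CA}T+C\int_0^T\frac{|\hat\mu(t)-\hat g(t)|}{1+t}\,dt.
\end{multline*}
\end{lemma}

\begin{proof}
Let $I=[x-\ell,x]$. For $|t|\leq T$,
\[
|\widehat{S^\pm}(t)|\leq\min\left(\ell,\frac2{|t|}\right)+\frac{2\pi}T\leq\frac{C(1+\ell)}{1+|t|}.
\]
The number $\mu(I)$ lies between $\int S^-d\mu$ and $\int S^+d\mu$, while $\int S^\pm g$ differs from $\int_Ig$ by at most $2\pi A/T$. Since $|\hat\mu-\hat g|$ is even, Fourier inversion for $S^\pm$ gives
\[
\left|\mu(I)-\int_Ig\right|\leq\frac{2\pi A}T+C(1+\ell)\int_0^T\frac{|\hat\mu(t)-\hat g(t)|}{1+t}\,dt.
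\]
It remains to integrate in $\ell$, using $\psi(v-x)=\int_0^\infty\mathbf 1_{[x-\ell,x]}(v)e^{-\ell}\,d\ell$.
\end{proof}

\section{The saddle point}\label{sec:saddle}

In this section the ellipsoid is centered and diagonal. The function in \eqref{H} is then strictly convex and tends to infinity as $s\to0$ and as $s\to\infty$. Let $s$ be its minimizer, and keep the notation of Section \ref{sec:entropy}. With $b_i=s\eps_i^2$ we have
\[
W(X)=\sum_{i=1}^kY_i,\qquad\EE Y_i=\omega(b_i),\qquad\EE W(X)=x,\qquad\operatorname{Var}W(X)=\sigma^2.
\]
By \eqref{onedim}, $x\leq k/2$, that is,
\begin{equation}\label{sbound}
s\leq\frac k{2\pi R^2}.
\end{equation}
The functional equation of $\theta$ gives
\begin{equation}\label{chf}
\EE e^{\ii tY_i}=\frac{\theta(b_i(1-\ii t))}{\theta(b_i)}
=(1-\ii t)^{-1/2}\,\frac{\theta\bigl(1/(b_i(1-\ii t))\bigr)}{\theta(1/b_i)}.
\end{equation}
As $b_i\to0$, the law of $Y_i$ therefore tends to the gamma law with shape $1/2$. By Lemma \ref{lem:tail}, each moment of $Y_i$ is bounded uniformly in $b_i$. Consequently
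\begin{equation}\label{variance}
\operatorname{Var}Y_i\leq C,\qquad\operatorname{Var}Y_i\to\tfrac12\quad\text{as }b_i\to0.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:saddle}]
By \eqref{sbound}, at least $k/2$ indices satisfy $b_i\leq\delta$. For small $c_0$, \eqref{variance} then gives $k/8\leq\sigma^2\leq Ck$. Let $\mu$ be the law of $W(X)-x$, and let $\kappa=O(k)$ be its third cumulant. We compare $\mu$ with the Edgeworth density
\[
g(v)=\frac{e^{-v^2/(2\sigma^2)}}{\sqrt{2\pi}\,\sigma}
\left(1+\frac\kappa{6\sigma^3}\left(\frac{v^3}{\sigma^3}-\frac{3v}\sigma\right)\right),
\]
for which $\hat g(t)=e^{-\sigma^2t^2/2}(1+\kappa(\ii t)^3/6)$. We have $|g|\leq Ck^{-1/2}$, $|g'(0)|\leq Ck^{-3/2}$ and $|g''|\leq Ck^{-3/2}$. Hence
\begin{equation}\label{edgeworth}
\int\psi g=\frac1{\sqrt{2\pi}\,\sigma}+O(k^{-3/2}).
\end{equation}

The fourth moments of the $Y_i$ are bounded and $\sigma^2\geq k/8$. So there is an absolute $t_0\in(0,1]$ such that for $|t|\leq t_0$,
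\[
\hat\mu(t)=\exp\left(-\frac{\sigma^2t^2}2+\frac{\kappa(\ii t)^3}6+O(kt^4)\right),
\]
and the last two terms in the exponent have total modulus at most $\sigma^2t^2/4$. In this range
\[
|\hat\mu(t)-\hat g(t)|\leq C(kt^4+k^2t^6)e^{-\sigma^2t^2/4},
\]
and the integral of the right side is $O(k^{-3/2})$.

Take $T=\min(k,c_0/\delta)\geq1$. If $t_0\leq t\leq T$ and $b_i\leq\delta$, then $b_iw^{1/2}\leq2c_0$. By \eqref{chf} and \eqref{onedim},
\[
|\EE e^{\ii tY_i}|\leq w^{-1/4}\left(1+(b_iw)^{1/2}\right)\leq(1+t_0^2)^{-1/4}+(2c_0)^{1/2}.
\]
We decrease $c_0$ so that the right side is less than $1$; this does not affect $t_0$. Then $|\hat\mu(t)|\leq e^{-ck}$ on $[t_0,T]$, and the integrals of $|\hat\mu|$ and $|\hat g|$ over this interval are $O(k^{-3/2})$. By \eqref{tilt}, Lemma \ref{lem:smoothing} and \eqref{edgeworth},
\[
\tau e^{-H}=\int\psi\,d\mu=\frac1{\sqrt{2\pi}\,\sigma}+O\left(k^{-3/2}+\frac{k^{-1/2}}T\right).
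\]
Since $\sigma\leq C\sqrt k$ and $1/T\leq1/k+\delta/c_0$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:threshold}]
Put $y=2\pi R^2/k$, and define
\[
\phi(\alpha)=e^{-\alpha}-1+\alpha,\qquad G(\alpha)=\ln\Theta(e^\alpha y),
\]
so that $G(0)=G$. Parametrize the variable in \eqref{H} as $e^{-\alpha}/y$ and apply \eqref{poisson}. This gives
\begin{equation}\label{HJ}
H=\frac k2\ln(ey)-\frac12\ln D+J,
\qquad
J=\inf_{\alpha\geq0}\left(\frac k2\phi(\alpha)+G(\alpha)\right).
\end{equation}
Negative $\alpha$ can be ignored because $\phi\geq0=\phi(0)$ and $G(\alpha)$ decreases. Clearly $0\leq J\leq G$. By Stirling's formula,
\begin{equation}\label{HV}
H=\ln V+\frac12\ln(\pi k)+J+O(1/k).
\end{equation}
We have $-G'(\alpha)=\sum_i\omega(e^\alpha y/\eps_i^2)$. By \eqref{onedim} and \eqref{onedim-large}, $\omega(b)\leq C(\ln\theta(b))^{3/4}$ for all $b>0$. H\"older's inequality now shows that
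\begin{equation}\label{Gprime}
0\leq-G'(\alpha)\leq\min\left(\frac k2,\ Ck^{1/4}G^{3/4}\right)\qquad(\alpha\geq0).
\end{equation}

Assume $G=o(k)$. Only those $\alpha$ with $k\phi(\alpha)/2\leq G$ matter in \eqref{HJ}, and for large $k$ they satisfy $\alpha\leq C(G/k)^{1/2}$. By \eqref{Gprime},
\[
G\geq J\geq G-CG(G/k)^{1/4},
\]
so $J=(1+o(1))G$. For fixed $\beta>0$, at most $G/\ln\theta(1/\beta)=o(k)$ indices satisfy $\eps_i^2>\beta y$. It follows that $\delta\to0$ and, by \eqref{sbound} and \eqref{variance}, that $\sigma^2/k\to1/2$. Theorem \ref{thm:saddle} and \eqref{HV} give $\ln(\tau/V)=J+o(1)$. This proves (i).

Assume $G\geq\gamma k$ with $\gamma>0$ fixed. For $0\leq\alpha\leq\gamma$, \eqref{Gprime} gives $G(\alpha)\geq\gamma k/2\geq k\phi(\gamma)/2$. For $\alpha\geq\gamma$ we have $\phi(\alpha)\geq\phi(\gamma)$. Thus $J\geq k\phi(\gamma)/2$, and (ii) follows from Theorem \ref{thm:entropy} and \eqref{HV}.

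Applying (i) and (ii) to subsequences, we see that $\tau/V\to1$ if and only if $G\to0$. If either $G$ or the sum in (iii) tends to zero, then eventually $y/\eps_i^2\geq1$ for all $i$. The two quantities are then comparable by \eqref{onedim-large}. This proves (iii).
\end{proof}

\begin{remark}
Identity \eqref{HJ} and Theorem \ref{thm:entropy} identify the term $O(1)$ in \eqref{old-entropy}. For every codebook, $k^{-1}\ln\tau$ is at most
\[
\ln R-\ln\eps_{\mathrm{geom}}-\frac12\ln k+\frac12\ln(2\pi e)+\frac Jk,
\]
and falls short of this number by at most $k^{-1}\ln(8k)$.
\end{remark}

\section{The Bentkus--G\"otze inequality}\label{sec:BG}

We return to arbitrary $M$ and $a$, and prove Theorem \ref{thm:main} for $k\geq9$. We normalize $h=1$ and set
\[
s=\frac k{2\pi R^2}\leq\frac1{2\pi},\qquad T=\frac1{4s}\geq1.
\]
Then $E=\Theta(1/s)-1$, and we have to show that $|\tau/V-1|\leq C(s+E)$.

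Let $\mu$ be the measure on $\R$ that has, for each $u\in\Z^k$, a mass $\sqrt D\,s^{k/2}e^{-\pi sQ(u-a)}$ at the point $\pi sQ(u-a)$. Its continuous counterpart is the gamma density
\[
g(v)=\frac{v^{k/2-1}e^{-v}}{\Gamma(k/2)}\,\mathbf 1_{v>0},\qquad\hat g(t)=(1-\ii t)^{-k/2}.
\]
Put $N_0=\sqrt D\,s^{k/2}e^{-k/2}$. Since $\pi sR^2=k/2$,
\begin{equation}\label{twointegrals}
\int\psi(v-\tfrac k2)\,d\mu(v)=N_0\tau,\qquad\int\psi(v-\tfrac k2)g(v)\,dv=N_0V.
\end{equation}
Stirling's formula gives
\begin{equation}\label{stirling}
N_0V=\frac{(k/2)^{k/2}e^{-k/2}}{\Gamma(\frac k2+1)}\geq ck^{-1/2},\qquad0\leq g\leq Ck^{-1/2}.
\end{equation}
In view of Lemma \ref{lem:smoothing}, the task is to estimate $\hat\mu-\hat g$ on $[0,T]$. We begin with the small frequencies, where no factor $K$ may be lost.

\begin{lemma}\label{lem:small}
If $w\leq1/s$, then $|\hat\mu(t)-\hat g(t)|\leq(s+E)w^{-k/36}$.
\end{lemma}

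\begin{proof}
Put $\Theta_0=\Theta-1$ and $v=1/(sw)\in[1,1/s]$. We expand $\hat\mu(t)$ by \eqref{poisson} with $z=s(1-\ii t)$ and $\xi=0$. The term $m=0$ is $\hat g(t)$, so
\[
|\hat\mu(t)-\hat g(t)|\leq w^{-k/4}\Theta_0(v).
\]

Suppose first that $s\geq K^{-5}$. Write $v=\lambda+(1-\lambda)/s$ with $0\leq\lambda\leq1$. Then $\lambda=(1-1/w)/(1-s)\leq2\ln w$. By H\"older's inequality,
\begin{align*}
\Theta_0(v)&\leq\Theta_0(1)^\lambda\,\Theta_0(1/s)^{1-\lambda}
\leq(s+E)\left(\frac K{s+E}\right)^\lambda\\
&\leq(s+E)K^{6\lambda}\leq(s+E)w^{12k/100}.
\end{align*}
This suffices, since $1/4-12/100>1/36$.

Suppose now that $s<K^{-5}$. By the first part of Lemma \ref{lem:theta},
\[
\Theta_0(v)\leq Ke^{-\pi(v-1)/K^2}\leq K\left(1+\frac{v-1}{K^2}\right)^{-2}\leq\frac{K^5}{v^2}\leq sw^2.
\]
This suffices, since $k/4-2\geq k/36$ for $k\geq9$.
\end{proof}

For the large frequencies put
\[
F(t)=\left(|\hat\mu(t)|/K\right)^{2/k}.
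\]
The next lemma is a version of the basic inequality of \cite{BG1,BG2}. With Gaussian weights it holds with the constant $2$ in every dimension.

\begin{lemma}\label{lem:product}
If $d=|t_1-t_2|>0$, then $F(t_1)F(t_2)\leq2\max(1/d,\,sd)$.
\end{lemma}

\begin{proof}
Let $z_1=s(1-\ii t_1)$ and $z_2=s(1+\ii t_2)$. Then
\[
\hat\mu(t_1)\overline{\hat\mu(t_2)}=Ds^k\sum_{n\in\Z^k}\sum_{u\in\Z^k}e^{-\pi z_1Q(u-a)-\pi z_2Q(u+n-a)}.
\]
With $p=u-a+n/2$, the exponent equals
\[
-\pi(z_1+z_2)\left(Q(p)+\tfrac14Q(n)\right)-\pi(z_2-z_1)\,p^TMn.
\]
Here $z_2-z_1$ is purely imaginary, and $z_1+z_2=2s(1-\ii t)$ with $t=(t_1-t_2)/2$. For fixed $n$ we can therefore apply \eqref{thetabound} to the sum over $u$, with $2s$ in place of $s$ and with center $a-n/2$. The modulus of this sum is at most
\[
e^{-\pi sQ(n)/2}\,D^{-1/2}(2s)^{-k/2}K\max\left(w^{-1/2},\,2sw^{1/2}\right)^{k/2},
\]
where $w=1+d^2/4$. Another application of \eqref{thetabound} gives
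\[
\sum_ne^{-\pi sQ(n)/2}\leq D^{-1/2}(s/2)^{-k/2}K.
\]
Altogether, $F(t_1)F(t_2)\leq\max(w^{-1/2},2sw^{1/2})$. We have $w^{-1/2}\leq2/d$. The quantity $2sw^{1/2}=s\sqrt{4+d^2}$ is at most $1\leq2/d$ if $d\leq2$, and at most $2sd$ if $d\geq2$.
\end{proof}

\begin{lemma}\label{lem:large}
Let $\Omega=\{t\in[0,T]:w>1/s\}$. Then
\[
\int_\Omega|\hat\mu(t)|\,\frac{dt}t\leq Csk^{-1/2}.
\]
\end{lemma}

\begin{proof}
On $\Omega$ we have $t\geq1$, and \eqref{thetabound} gives $F(t)\leq sw^{1/2}\leq2st\leq1/2$. For $\rho=2^{-j}$, $j\geq1$, let
\[
\Omega_\rho=\{t\in\Omega:\rho/2<2st\leq\rho\}.
\]
These sets cover $\Omega$. The set $\Omega_\rho$ lies in an interval of length $\rho/(4s)$, and on it $F\leq\rho$ and $1/t\leq4s/\rho$.

Fix $0<\lambda\leq\rho$. By Lemma \ref{lem:product}, the distance between two points at which $F>\lambda$ is either less than $2/\lambda^2$ or greater than $\lambda^2/(2s)$. So an interval of length $\lambda^2/(2s)$ meets $\{F>\lambda\}$ in a set of measure at most $2/\lambda^2$. Since $\rho/(2\lambda^2)\geq1$, we can cover $\Omega_\rho$ by $\lceil\rho/(2\lambda^2)\rceil\leq\rho/\lambda^2$ such intervals. Thus $\{t\in\Omega_\rho:F(t)>\lambda\}$ has measure at most $2\rho\lambda^{-4}$. As $k\geq9$,
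\[
\int_{\Omega_\rho}F^{k/2}\,dt\leq\int_0^\rho\frac k2\lambda^{k/2-1}\cdot2\rho\lambda^{-4}\,d\lambda
=\frac{2k}{k-8}\rho^{k/2-3}\leq18\rho^{k/2-3}.
\]
Summing over $\rho$, we obtain
\[
\int_\Omega|\hat\mu(t)|\,\frac{dt}t\leq72Ks\sum_{j\geq1}2^{-j(k/2-4)}\leq Cs\,e^{k/100}2^{-k/2}\leq Csk^{-1/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} for $k\geq9$]
We have $w\geq e^{t^2/2}$ for $0\leq t\leq1$, and $w^{-k/36}\leq2^{-(k-9)/36}w^{-1/4}$ for $t\geq1$. Hence
\[
\int_0^\infty\frac{w^{-k/36}}{1+t}\,dt\leq Ck^{-1/2}.
\]
On $\Omega$ we have $|\hat g(t)|=w^{-k/4}\leq sw^{1-k/4}\leq sw^{-k/36}$. Together with Lemmas \ref{lem:small} and \ref{lem:large}, this gives
\[
\int_0^T\frac{|\hat\mu(t)-\hat g(t)|}{1+t}\,dt\leq C(s+E)k^{-1/2}.
\]
By Lemma \ref{lem:smoothing}, \eqref{twointegrals} and \eqref{stirling},
\[
N_0|\tau-V|\leq C(s+E)k^{-1/2}\leq C(s+E)N_0V.\qedhere
\]
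\end{proof}

\section{G\"otze's estimate}\label{sec:gotze}

Only the dimensions $5\leq k\leq8$ remain, so constants that depend on $k$ alone are now absolute. We use the following result of \cite{G}, which is also recalled in the introduction of \cite{GZ}.

\begin{theorem}[G\"otze]\label{thm:gotze}
For every positive-definite $M$ of size $k\geq5$ there is a constant $C_M$ such that $|\tau/V-1|\leq C_MR^{-2}$ for all $R\geq1$ and all $a\in\R^k$.
\end{theorem}

We also use Banaszczyk's transference theorem \cite{B}: the covering radius of a lattice in $\R^k$, multiplied by the length of a shortest nonzero vector of the dual lattice, is at most $k/2$.

\begin{proof}[Proof of Theorem \ref{thm:main} for $5\leq k\leq8$]
For a positive integer $N$, let $\mathcal F_N$ be the set of matrices $M$ such that $|\tau/V-1|\leq NR^{-2}$ for all $R>1$ and all $a$. This set is closed in the cone of positive-definite matrices. Indeed, let $M_j\in\mathcal F_N$ tend to $M$, and let $1<R'<R<R''$. For large $j$, the ellipsoid given by $(M,R)$ lies between the concentric ones given by $(M_j,R')$ and $(M_j,R'')$. Letting $j\to\infty$ and then $R',R''\to R$ shows that $M\in\mathcal F_N$.

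By Theorem \ref{thm:gotze} and Baire's theorem, some $\mathcal F_N$ has an interior point $B_0^TB_0$. Choose $\eta>0$ so that $B^TB\in\mathcal F_N$ whenever each column of $B$ is at distance at most $\eta$ from the corresponding column of $B_0$. The numbers $N$ and $\eta$ depend only on $k$.

Now let $M$ have mesh $1$, and let $\Lambda=M^{1/2}\Z^k$. Then $\tau$ counts the points of $\Lambda$ in a ball of radius $R$. By Lemma \ref{lem:theta} and transference, the covering radius of $\Lambda$ is at most $kK/2\leq5$. So we can choose a matrix $B$ as above with columns in $(\eta/5)\Lambda$. The lattice $(\eta/5)\Lambda$ is a finite disjoint union of translates of $B\Z^k$. Applying the definition of $\mathcal F_N$ to each translate and summing, we get
\[
\left|\frac\tau V-1\right|\leq\frac{25N}{\eta^2R^2}\qquad(R>5/\eta).
\]
If $\sqrt k\leq R\leq5/\eta$, we note that the Voronoi cells of the points counted by $\tau$ lie in a ball of radius $R+5$. Thus $\tau/V\leq(1+5/R)^k\leq C$, while $R^{-2}\geq c$. In both cases \eqref{mainbound} holds.
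\end{proof}

\begin{remark}
The first term in \eqref{mainbound} has the right order in both $k$ and $R$. Let $M$ be the identity, so that $h\leq2$ and $r=R$, and let $a=0$. For an integer $n\geq k$, the count $\tau$ is the same at $R^2=n$ and at $R^2=n+\frac12$. Between these radii $V$ grows by a factor of at least $1+k/(4n)$. At one of them, therefore, $|\tau/V-1|\geq k/(9n)$.
\end{remark}

\begin{remark}
The second term is needed as well. For the same ball take $r^2=k(\ln k+\gamma)/(2\pi^2)$, with $\gamma\in\R$ fixed and $k\to\infty$. Then $kh/R^2\to0$ and $G\to2e^{-\gamma}$. By Corollary \ref{cor:threshold}, both $\tau/V-1$ and $E$ tend to $\exp(2e^{-\gamma})-1$. In particular, the range of $r$ in \eqref{new-remainder} is optimal up to a constant factor.
\end{remark}

\begin{remark}
Theorem \ref{thm:main} and \eqref{new-remainder} fail for $k=4$. Either would imply that $n$ has $O(n)$ representations as a sum of four squares. By Jacobi's formula an odd $n$ has $8n\sum_{d\mid n}1/d$ representations, and the last sum is unbounded.
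\end{remark}

\end{document}
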